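# Sharp fluctuation bounds and dilation theorems for the CQ algorithm in a Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how much the iterates of the CQ algorithm can oscillate and which other iterations they can contain. For a consistent split feasibility problem and step sizes at most $1/\|A\|^2$, every coordinate of the iterates makes at most $8R^2/\varepsilon^2$ jumps of size $\varepsilon$, where $R$ is the initial distance to the solution set. A bound of the same order holds for any finite product of metric projections and averaged convex gradient steps that has a fixed point. The order $\varepsilon^{-2}$ is optimal.

Conversely, suppose that the iterates of a nonexpansive self-mapping of a closed bounded set converge uniformly at the rate $O(k^{-1/2})$. Then they are exactly the orthogonal projections of a subsequence of the CQ iterates of one consistent problem in a larger space, started on a Lipschitz graph over the set. For averaged mappings, including resolvents of monotone mixed equilibrium problems, the rate $O(k^{-1/4})$ suffices. In infinite dimension, neither rate can be relaxed by a factor tending to infinity.

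**Keywords:** split feasibility problem; mixed equilibrium problem; CQ algorithm; jump inequality; dilation; self-contracted sequence

## 1 Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x^*$ with

$$x^*\in C\quad\text{and}\quad Ax^*\in Q. \tag{1.1}$$

Its solution set is denoted by $\Gamma$, and it is called consistent if $\Gamma\ne\emptyset$. The basic method for (1.1) is the CQ algorithm of Byrne [2],

$$z_{n+1}=P_C(z_n-\gamma_n\nabla f(z_n)),\qquad f(z)=\tfrac12\|Az-P_QAz\|^2. \tag{1.2}$$

For a consistent problem and a constant step in $(0,2/\|A\|^2)$ it converges weakly [3]. Norm convergence can fail even for $A=I$ and $\gamma_n=1$, when (1.2) is the method of alternating projections [4, 5].

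Given bifunctions $F_1,F_2:C\times C\to\mathbb R$, the mixed equilibrium problem considered here is

$$\text{find }x\in C:\quad F_1(x,y)+F_2(x,y)\ge0,\quad\forall y\in C. \tag{1.3}$$

Deng, Chen and Dong [6] treat (1.1) and (1.3) together. They compose a regularized CQ step with the resolvent $T_r$ of (1.3), add a viscosity term to obtain norm convergence, and pass to products of CQ steps for the multiple-set problem. This construction raises two questions. What can be said quantitatively about the weak convergence that one has without viscosity? And can an equilibrium resolvent produce long-run behavior that no split feasibility algorithm produces, even in a larger space?

The purpose of this paper is to answer both questions in terms of sharp exponents. We prove the following.

- Along any fixed direction, the iterates of a consistent CQ algorithm with steps at most $1/\|A\|^2$ make $O(\varepsilon^{-2})$ jumps of size $\varepsilon$. The constant depends only on the initial distance to $\Gamma$. The same order holds for finite products of projections and averaged gradient steps that have a fixed point (Theorem 3.5).
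- A sequence is a linear image of a subsequence of such a CQ orbit if and only if it is a linear image of a bounded self-contracted sequence (Theorem 3.11). For real sequences, finite $p$-variation for some $p<2$ is sufficient, and finite $p$-variation for all $p>2$ is necessary.
- One pair of sets can reproduce all orbits of a nonexpansive mapping on a closed bounded set, exactly and for all time, if these orbits converge uniformly at the rate $O(k^{-1/2})$. For the averaged operator $T_rP_C(I-\lambda\nabla f)$ that underlies [6], the rate $O(k^{-1/4})$ suffices. Both rates are optimal in infinite dimension (Theorems 3.10, 4.1 and 4.2).

The closest earlier work is as follows. Projected gradient sequences with short steps are self-contracted [7]. Bounded self-contracted curves in $\mathbb R^d$ have finite length [8, 9], but the bounds in [8–10] grow at least exponentially with $d$ and give no information in infinite dimension. Sufficiently smooth, strongly self-contracted curves in $\mathbb R^d$ are reparametrized convex gradient flows [11]. Goujon [12] approximates finite nonexpansive data by products of proximal mappings in a larger space; see also [13]. The results in [12, 13] concern one application of a mapping, whereas the thresholds found here arise over infinite time. Jump inequalities of order $\varepsilon^{-2}$ are classical for martingales and ergodic averages [14, 15], and their role as quantitative convergence statements is discussed in [16]. We are not aware of an earlier dimension-free inequality of this kind for nonlinear projection methods. No convergence theorem of [6] is used below.

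## 2 Preliminaries

All Hilbert spaces are real. The complexification $H\oplus\mathrm iH$ carries the real inner product of $H\oplus H$, so that $\langle\alpha u,\alpha'u'\rangle=\langle\alpha\overline{\alpha'}u,u'\rangle$ for $\alpha,\alpha'\in\mathbb C$. A mapping is averaged if it has the form $(1-\alpha)I+\alpha S$ with $\alpha\in(0,1)$ and $S$ nonexpansive.

**Proposition 2.1** ([17])

(i) *For $q\in Q$, one has $q=P_Qx$ if and only if $\langle q-x,q'-q\rangle\ge0$ for all $q'\in Q$.*

(ii) *$I-P_C$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}(\cdot,C)^2$. The function $f$ in (1.2) is convex, and $\nabla f=A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz.*

(iii) *If $B$ is the $\theta$-Lipschitz gradient of a convex function on $H$, then*
$$\|Bx-By\|^2\le\theta\langle Bx-By,x-y\rangle,\qquad \langle Bx-By,z-x\rangle\le\langle Bz-By,z-y\rangle.$$
*If $\theta<2$, then $I-B$ is averaged.*

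(iv) *Finite products of averaged mappings are averaged. If $T$ is averaged, there is $\nu>0$ such that $\|Tx-z\|^2\le\|x-z\|^2-\nu\|x-Tx\|^2$ whenever $Tz=z$.*

The two inequalities in (iii) are the Baillon–Haddad theorem and cyclic monotonicity for three points.

**Lemma 2.2** ([18]) *If $0<\gamma\le1/\|A\|^2$ and $z^+=P_C(z-\gamma\nabla f(z))$, then*
$$\|z^+-u\|^2\le\|z-u\|^2-2\gamma\,(f(z^+)-f(u)),\qquad\forall u\in C.$$

**Lemma 2.3** ([19]) *Let $F=F_1+F_2$ vanish on the diagonal and satisfy $F(x,y)+F(y,x)\le0$. Assume that $F$ is upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. For $r>0$ and $x\in H_1$ there is a unique $T_rx\in C$ such that*
$$F(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0,\qquad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, hence averaged, and its fixed points are the solutions of (1.3).*

**Definition 2.4** Let $\{y_k\}_{k\ge0}$ be a sequence in a Hilbert space $H$.

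(i) Its number of $\varepsilon$-jumps, $J_\varepsilon\{y_k\}$, is the supremum of all $m$ for which there are indices
$$s_1<t_1\le s_2<t_2\le\cdots\le s_m<t_m \tag{2.1}$$
with $\|y_{t_j}-y_{s_j}\|\ge\varepsilon$ for every $j$.

(ii) It has finite $p$-variation, $p\ge1$, if $\sum_j\|y_{t_j}-y_{s_j}\|^p$ is bounded over all choices (2.1).

(iii) It is self-contracted if $\|y_j-y_l\|\le\|y_i-y_l\|$ whenever $i\le j\le l$.

(iv) It is reproduced by a sequence $\{z_n\}$ in a Hilbert space $E$ if $y_k=Lz_{n_k}$ for some bounded linear $L:E\to H$ and some indices $n_0<n_1<\cdots$.

## 3 Main results

In this section, we first bound the fluctuations of two algorithms and then prove converse results.

**Algorithm 3.1** For a consistent SFP and any $z_0$, define $\{z_n\}$ by (1.2) with $0<\gamma_n\le1/\|A\|^2$.

**Algorithm 3.2** Let $U=(I-B_N)\cdots(I-B_1)$, where each $B_i$ is the $\theta$-Lipschitz gradient of a convex function and $0<\theta<2$. Assume that $\operatorname{Fix}(U)\ne\emptyset$. For any $z_0$, put $z_{n+1}=Uz_n$.

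By Proposition 2.1(ii), Algorithm 3.2 includes cyclic projections and the CQ algorithm with any constant step in $(0,2/\|A\|^2)$. It also includes the multiple-set operator of [6, (4.6)] when its gradient steps are strictly shorter than the endpoint value allowed there.

For a sequence $\{z_n\}$, put
$$a_{ik}=\|z_i-z_k\|^2-\|z_{i+1}-z_k\|^2\quad(i<k),\qquad V=\sup_k\sum_{i<k}|a_{ik}|.$$

**Lemma 3.3** *For every unit vector $e$ and all indices (2.1),*
$$\sum_{j=1}^m|\langle e,z_{t_j}-z_{s_j}\rangle|\le\sqrt{(2m-1)V}. \tag{3.1}$$

*Proof* Choose signs $\epsilon_j$ so that the left side equals $\langle e,w\rangle$, where $w=\sum_j\epsilon_j(z_{t_j}-z_{s_j})$. Put $c_i=\epsilon_j$ for $s_j\le i<t_j$ and $c_i=0$ for all other integers $i$. With $\mu_k=c_{k-1}-c_k$, we have
$$w=\sum_k\mu_kz_k,\qquad \sum_k\mu_k=0,\qquad \sum_{j\le i}\mu_j=-c_i.$$
Since $\|z_j-z_k\|^2=\sum_{i=j}^{k-1}a_{ik}$, it follows that
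$$\|w\|^2=-\sum_{j<k}\mu_j\mu_k\|z_j-z_k\|^2=\sum_k\mu_k\sum_{i<k}c_ia_{ik}.$$
The inner sum vanishes for $k\le s_1$ and always has modulus at most $V$. Also $\sum_{k>s_1}|\mu_k|\le2m-1$. Hence $\|w\|^2\le(2m-1)V$. $\square$

The next lemma will bound $V$ for Algorithm 3.2. Inequality (3.3) is a variant of angle-boundedness [20]. For products of orthogonal projections onto subspaces, an estimate of the form (3.4) is the known Ritt property [21].

**Lemma 3.4** *In Algorithm 3.2, put*
$$B=I-U,\qquad \sigma=\frac{4N}{2-\theta},\qquad D(x,y)=\|x-y\|^2-\|Ux-Uy\|^2.$$
*Then, for all $x,y,z$,*
$$\|Bx-By\|^2\le\sigma D(x,y), \tag{3.2}$$
$$\langle Bx-By,z-x\rangle\le\sigma\,[D(x,y)+D(z,y)]. \tag{3.3}$$
*Moreover, with $R=\operatorname{dist}(z_0,\operatorname{Fix}(U))$,*
$$n\|z_{n+1}-z_n\|\le12800\,\sigma R. \tag{3.4}$$

*Proof* We divide the proof into three steps.

Step 1. We prove (3.2) and (3.3).

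Let $\sigma_0=2/(2-\theta)$, and define $D_i$ from $I-B_i$ as $D$ was defined from $U$. Proposition 2.1(iii) gives $D_i(x,y)\ge(2-\theta)\langle B_ix-B_iy,x-y\rangle$, and therefore
$$\|B_ix-B_iy\|^2\le\sigma_0D_i(x,y),\qquad\langle B_ix-B_iy,z-x\rangle\le\sigma_0D_i(z,y).$$
Let $x^0=x$ and $x^i=(I-B_i)x^{i-1}$, and define $y^i,z^i$ likewise. Put
$$u_i=B_ix^{i-1}-B_iy^{i-1},\qquad u_i'=B_iz^{i-1}-B_iy^{i-1},$$
and let $\alpha=\sum\|u_i\|$ and $\alpha'=\sum\|u_i'\|$. Since $D(x,y)=\sum D_i(x^{i-1},y^{i-1})$, we have $\alpha^2\le N\sigma_0D(x,y)$, and similarly $\alpha'^2\le N\sigma_0D(z,y)$. As $Bx-By=\sum u_i$, (3.2) follows.

Next, $z-x=z^{i-1}-x^{i-1}+\sum_{j<i}(u_j'-u_j)$. Hence
$$\langle Bx-By,z-x\rangle\le\sigma_0D(z,y)+\alpha\alpha'+\tfrac12\alpha^2\le\sigma_0D(z,y)+\alpha^2+\tfrac12\alpha'^2.$$
This proves (3.3), because $\sigma=2N\sigma_0$.

Step 2. We estimate second differences of the orbit.

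Add (3.3) for the triples $(x,y,z)$ and $(y,x,w)$, and use (3.2). This gives
$$\|(Ux-Uy)-(z-w)\|^2\le\|(x-y)-(z-w)\|^2+\sigma[5D(x,y)+2D(z,y)+2D(w,x)]. \tag{3.5}$$
The numbers $v_n=\|z_{n+1}-z_n\|$ are nonincreasing. By telescoping, for integers $a,b\ge0$,
$$\sum_{t\ge n}D(z_{t+a},z_{t+b})\le\|z_{n+a}-z_{n+b}\|^2\le(a-b)^2v_n^2.$$
Apply (3.5) with $(x,y,z,w)=(z_{t+h+i},z_{t+i},z_{t+h},z_t)$. Sum first over $0\le i<h$ and then over $t\ge n$. Since $5h^2+2(h-i)^2+2(h+i)^2\le13h^2$, we obtain
$$\sum_{t\ge n}\|z_{t+2h}-2z_{t+h}+z_t\|^2\le13\sigma h^3v_n^2. \tag{3.6}$$

Step 3. We prove (3.4).

Put $g_h(t)=(z_{t+h}-z_t)/h$. By (3.6), the $\ell^2$ norm of $g_{2h}-g_h$ over $t\ge n$ is at most $\frac12\sqrt{13\sigma h}\,v_n$. Summing over powers of two, the $\ell^2$ norm of $g_1-g_h$ is at most $5\sqrt{\sigma h}\,v_n$ whenever $h$ is a power of two. Also $\|g_h(t)\|\le2R/h$. Restricting to $n\le t<2n$, we get
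$$v_{2n}\le 2R/h+5\sqrt{\sigma h/n}\;v_n.$$
If $n\ge400\sigma$, choose a power of two with $n/(800\sigma)<h\le n/(400\sigma)$. Then
$$2nv_{2n}\le3200\sigma R+\tfrac12nv_n.$$
This also holds for $n<400\sigma$, because $v_{2n}\le2R$. By induction, $nv_n\le6400\sigma R$ when $n$ is a power of two. Monotonicity of $v_n$ gives (3.4). $\square$

**Theorem 3.5** *Let $\{z_n\}$ be generated by one of the two algorithms.*

(i) *For Algorithm 3.1, $\{z_n\}$ is self-contracted, and*
$$V=\sup_n\|z_n-z_0\|^2\le4\operatorname{dist}(z_0,\Gamma)^2.$$

(ii) *For Algorithm 3.2, with an absolute constant $c$,*
$$V\le cN^2(2-\theta)^{-2}\operatorname{dist}(z_0,\operatorname{Fix}(U))^2.$$

*In both cases, for every unit vector $e$ and every $\varepsilon>0$,*
$$J_\varepsilon\{\langle e,z_n\rangle\}\le 2V/\varepsilon^2, \tag{3.7}$$
*and $\{\langle e,z_n\rangle\}$ has finite $p$-variation for every $p>2$. If the space has finite dimension $d$, then also $J_\varepsilon\{z_n\}\le\pi dV/\varepsilon^2$.*

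*Proof* (i) We recall the argument for self-contractedness from [7]. By Lemma 2.2, $f(z_n)$ is nonincreasing for $n\ge1$. The same lemma with $u=z_k$ then gives $a_{ik}\ge0$, so $\sum_{i<k}|a_{ik}|=\|z_0-z_k\|^2$. Taking $u\in\Gamma$ shows that $\|z_n-u\|\le\|z_0-u\|$, which gives the stated bound.

(ii) Let $z^*$ be the fixed point nearest to $z_0$, and let $R=\|z_0-z^*\|$. By (3.2) and (3.3) with $y=z^*$,
$$-a_{ik}=2\langle Bz_i,z_k-z_i\rangle+\|Bz_i\|^2\le3\sigma D(z_i,z^*)+2\sigma D(z_k,z^*).$$
Here $\sum_iD(z_i,z^*)\le R^2$ and $D(z_k,z^*)\le2R\|z_{k+1}-z_k\|$. Since $\sum_{i<k}a_{ik}\le4R^2$, we obtain
$$\sum_{i<k}|a_{ik}|\le4R^2+6\sigma R^2+8\sigma Rk\|z_{k+1}-z_k\|.$$
Now apply (3.4).

Inequality (3.1) gives $m\varepsilon\le\sqrt{2mV}$ whenever there are $m$ jumps of size $\varepsilon$, which proves (3.7). It also shows that, for any choice (2.1), the $j$th largest increment is at most $\sqrt{2V/j}$. This proves the assertion on $p$-variation.

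Finally, in dimension $d$ let $g$ be a standard Gaussian vector. Then $\mathbb E|\langle g,v\rangle|=\sqrt{2/\pi}\,\|v\|$ and $\mathbb E\|g\|\le\sqrt d$. Thus (3.1) yields $\sum_j\|z_{t_j}-z_{s_j}\|\le\sqrt{\pi dmV}$, and the last claim follows. $\square$

We now turn to the converse results. They rest on three lemmas.

**Definition 3.6** A chain on a nonempty set $K$ is a uniformly bounded sequence of mappings $Z_j:K\to E$, $j\ge0$, into a Hilbert space such that
$$\sum_{j\ge1}\sup_{x\in K}\|\Delta Z_j(x)\|^2<\infty,\qquad\text{where }\Delta Z_j=Z_j-Z_{j-1}.$$
For $1\le j\le l$, put
$$[Z]_{jl}(x,y)=\langle\Delta Z_j(x),Z_l(y)-Z_j(x)\rangle.$$
The chain is nested if all these numbers are nonnegative.

The quantity $[Z]_{jl}$ is additive under orthogonal sums of chains. Our first lemma turns a nested chain into alternating projections. It develops the idea, from Hundal's example [4, 5], of lifting a path to rapidly decreasing heights above a hyperplane.

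**Lemma 3.7** *Let $Z$ be a nested chain and let $\eta>0$. There are a closed hyperplane $C'$ and a bounded closed convex set $Q'$ in $E\oplus\ell^2\oplus\mathbb R$ with $C'\cap Q'\ne\emptyset$, a mapping $\chi:K\to\ell^2$, and integers $0=n_0<n_1<\cdots$ such that, for all $x,y,j$,*
$$\|\chi(x)-\chi(y)\|\le\eta\|Z_0(x)-Z_0(y)\|,$$
$$P_E(P_{C'}P_{Q'})^{n_j}(Z_0(x),\chi(x),0)=Z_j(x).$$

*Proof* Step 1. We make the step lengths independent of $x$.

Choose a square summable sequence $b_j>0$ with $b_j^2\ge(1+\eta^{-2})\sup_x\|\Delta Z_j(x)\|^2$. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and put
$$q_j(x)=\sqrt{b_j^2-\|\Delta Z_j(x)\|^2},\qquad Y_j(x)=\Big(Z_j(x),\ 2^{-j}e_0+\sum_{i>j}q_i(x)e_i\Big).$$
Let $\chi$ be the second component of $Y_0$. The choice of $b_j$ gives $|q_j(x)-q_j(y)|\le\eta\|\Delta Z_j(x)-\Delta Z_j(y)\|$. Also, $[Z]_{jj}(x,y)+[Z]_{jj}(y,x)\ge0$ gives
$$\|\Delta Z_j(x)-\Delta Z_j(y)\|^2\le\|Z_{j-1}(x)-Z_{j-1}(y)\|^2-\|Z_j(x)-Z_j(y)\|^2.$$
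Summation proves the estimate for $\chi$.

The length $\rho_j=\|\Delta Y_j(x)\|=(b_j^2+4^{-j})^{1/2}$ does not depend on $x$. Let $M$ be the diameter of the set of all points $Y_l(y)$. Then
$$\langle\Delta Y_j(x),Y_l(y)-Y_j(x)\rangle\ge\begin{cases}4^{-j}/2,&l>j,\\0,&l=j,\\-\rho_j^2,&l=j-1,\\-M\rho_j,&l\le j-2.\end{cases} \tag{3.8}$$
Indeed, for $l\ge j$ the left side equals $[Z]_{jl}(x,y)+2^{-j}(2^{-j}-2^{-l})$. For $l=j-1$ it equals $[Y]_{jj}(x,y)-\langle\Delta Y_j(x),\Delta Y_j(y)\rangle$. The last case is the Cauchy–Schwarz inequality.

Step 2. We define the sets.

Put $h_0=1$. Given $h_{j-1}$, choose $h_j\in(0,h_{j-1}/2)$ such that, with $\kappa_j=(h_{j-1}-h_j)/\rho_j^2$,
$$h_j\le\kappa_j4^{-j}/2,\qquad h_j(1+M/\rho_{j+1})\le h_{j-1}, \tag{3.9}$$
and such that
$$m_j=\frac{\log(h_{j-1}/h_j)}{\log(1+\kappa_j^2\rho_j^2)}$$
is an integer. This is possible because (3.9) holds for all small $h_j$, while $m_j$ is continuous in $h_j$ and tends to infinity as $h_j\to0$.

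Let $C'$ be the hyperplane of points with last coordinate zero, and let $Q'$ be the closed convex hull of all points $(Y_l(y),h_l)$. Since $Q'$ is weakly compact and $h_l\to0$, it meets $C'$. For all $j\ge1$ and $x\in K$,
$$h-h_j+\kappa_j\langle\Delta Y_j(x),Y-Y_j(x)\rangle\ge0,\qquad\forall(Y,h)\in Q'. \tag{3.10}$$
It suffices to check this at the points $(Y_l(y),h_l)$. For $l\ge j-1$ it follows directly from (3.8) and (3.9). For $l\le j-2$, use (3.8) and $h_l\ge h_{j-1}(1+M/\rho_j)\ge h_j+\kappa_jM\rho_j$.

Step 3. We compute the iterates.

Fix $j$ and $x$. For $h_j\le h\le h_{j-1}$, put
$$Y(h)=Y_j(x)-\frac{h-h_j}{\kappa_j\rho_j^2}\,\Delta Y_j(x).$$
The point $(Y(h),h)$ lies in $Q'$ and gives equality in (3.10). If $h'=h/(1+\kappa_j^2\rho_j^2)\ge h_j$, then
$$(Y(h'),h')-(Y(h),0)=h'\,(\kappa_j\Delta Y_j(x),1).$$
By (3.10) and Proposition 2.1(i), $P_{Q'}(Y(h),0)=(Y(h'),h')$. Thus $m_j$ applications of $P_{C'}P_{Q'}$ carry $(Y_{j-1}(x),0)$ to $(Y_j(x),0)$. Take $n_j=m_1+\cdots+m_j$. $\square$

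The second lemma supplies a chain, independent of $x$, whose positive terms $[\xi]_{jl}$ will absorb the negative terms of another chain. Both it and Lemma 3.9 use the classical device of rotating a vector by projections onto nearby lines; see, e.g., [22].

**Lemma 3.8** *Divide the positive integers into consecutive blocks. Block $b$ consists of $M_b$ active indices followed by $M_b$ idle indices, where $\sum1/M_b<\infty$. Let $\Lambda_b\ge0$, and put*
$$\lambda_b=\Lambda_b/M_b,\qquad \ell_0=1,\qquad\ell_b=\ell_{b-1}+\Lambda_b.$$
*If $\sup_b\Lambda_b\ell_b<\infty$, there is a nested chain of vectors $\xi_j\in\ell^2$ such that, for each active $j$ in block $b$ and each $l\ge j$,*
$$[\xi]_{jl}\ge\begin{cases}(l-j)\lambda_b^2,&l\text{ in block }b,\\ \lambda_b/\ell_{b'},&l\text{ in block }b'>b.\end{cases} \tag{3.11}$$

*Proof* Define $\vartheta_b\in[0,\pi/2)$ by $\cos\vartheta_b=\ell_{b-1}/\ell_b$, so that $\vartheta_b^2\ge2\Lambda_b/\ell_b$. Put
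$$\alpha_b=\frac{\vartheta_b}{2M_b},\qquad u_0=e_0,\qquad u_b=\cos\vartheta_b\,u_{b-1}+\sin\vartheta_b\,e_b.$$
Start with $\rho_0=1$ and $\xi_0=u_0$. If $j$ is the $s$th index of block $b$, put
$$\rho_j=\rho_{j-1}\cos\alpha_b,\qquad\xi_j=\rho_j\big(\cos(s\alpha_b)u_{b-1}+\sin(s\alpha_b)e_b\big).$$
Since $\sum M_b\alpha_b^2<\infty$, the numbers $\rho_j$ decrease to some $\rho>0$. The increment
$$\Delta\xi_j=\rho_j\tan\alpha_b\,\big(-\sin(s\alpha_b)u_{b-1}+\cos(s\alpha_b)e_b\big)$$
is orthogonal to $\xi_j$. Hence $\sum\|\Delta\xi_j\|^2\le1$ and $[\xi]_{jl}=\langle\Delta\xi_j,\xi_l\rangle$.

Let $c>0$ be an upper bound for $\Lambda_b\ell_b$. If $l$ lies in block $b$, then
$$[\xi]_{jl}=\rho_j\rho_l\tan\alpha_b\sin((l-j)\alpha_b)\ge\frac{2\rho^2}{\pi}(l-j)\alpha_b^2\ge\frac{\rho^2}{\pi c}(l-j)\lambda_b^2.$$
If $l$ lies in block $b'>b$, the projection of $\xi_l$ onto the span of $u_{b-1}$ and $e_b$ is a multiple of $u_b$. Its coefficient is at least $\rho\prod_{b<i\le b'}\cos\vartheta_i=\rho\ell_b/\ell_{b'}$. Therefore
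$$[\xi]_{jl}\ge\rho^2\alpha_b\sin(\vartheta_b-s\alpha_b)\,\ell_b/\ell_{b'}\ge0.$$
For active $j$ the sine is at least $\vartheta_b/\pi$, so $[\xi]_{jl}\ge\rho^2\lambda_b/(\pi\ell_{b'})$. Multiplying $\xi$ by a constant gives (3.11). $\square$

**Lemma 3.9** *Let $\epsilon>0$. For every sufficiently large $\nu$ there are complex numbers $\omega_0,\dots,\omega_\nu$ and $w_0,\dots,w_\nu$, and numbers $\beta_1,\dots,\beta_\nu\in[0,2/\nu]$, such that*

(i) $\operatorname{Re}\omega_0=1$, $\ |\operatorname{Im}\omega_0|\le\epsilon$, $\ \omega_\nu=-1$, $\ |\omega_s|\le2$ *and* $|\Delta\omega_s|\le4/\nu$;

(ii) $\operatorname{Re}\Delta\omega_s=-2\beta_s$, *and* $\operatorname{Re}(\Delta\omega_s\,\overline{\omega_t})\ge0$ *for $t\ge s$, with equality for $t=s$;*

(iii) $\Delta w_s\,\overline{w_s}=\mathrm i\beta_s$ *and* $\epsilon\le|w_s|\le2\epsilon$.

*Proof* Put $\omega_s=-(1-\mathrm i\tan\alpha)^{\nu-s}$. The real part of $\omega_0$ equals $-1$ at $\alpha=0$ and exceeds $1$ at $\alpha=\pi/\nu$. Choose $\alpha$ between these values so that it equals $1$. Then
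$$\Delta\omega_s=\mathrm i\,\omega_s\tan\alpha,\qquad\arg\omega_s=\pi-(\nu-s)\alpha\in(0,\pi],\qquad|\omega_s|\le\cos^{-\nu}(\pi/\nu).$$
The last bound tends to $1$ as $\nu\to\infty$. For large $\nu$, this proves (i) and (ii) with $\beta_s=\frac12\tan\alpha\operatorname{Im}\omega_s$.

Now put $w_\nu=\epsilon$ and $w_{s-1}=w_s-\mathrm i\beta_s/\overline{w_s}$. Then $|w_{s-1}|^2=|w_s|^2+\beta_s^2/|w_s|^2$. Hence $\epsilon^2\le|w_s|^2\le\epsilon^2+4/(\nu\epsilon^2)$, and (iii) follows for large $\nu$. $\square$

We can now prove the dilation theorem. Its main hypothesis, (C3), says that the distance already travelled times the distance still to go remains bounded.

**Theorem 3.10** *Let $K$ be a nonempty bounded subset of $H$. Let $\Phi_k:K\to H$ satisfy $\Phi_0x=x$ and $\Phi_kx\to\Phi x$ in norm for each $x\in K$. Put*
$$d_k=\sup_{x\in K}\|\Phi_kx-\Phi_{k-1}x\|,\qquad r_k=\sup_{x\in K,\ i\ge k}\|\Phi_ix-\Phi x\|.$$
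*Assume that, for all $x,y\in K$ and $k\ge1$,*

- (C1) $\|\Phi_kx-\Phi_ky\|\le\|\Phi_{k-1}x-\Phi_{k-1}y\|$;
- (C2) $\|\Phi_kx-\Phi y\|^2\le\|\Phi_{k-1}x-\Phi y\|^2+\delta_k$, *where $\delta_k\ge0$ and $\sum\delta_k<\infty$;*
- (C3) $\sup_k r_k(d_1+\cdots+d_k)<\infty$.

*Then, for every $\eta>0$, there are a Hilbert space $G$, a closed hyperplane $C'$ and a bounded closed convex set $Q'$ in $H\oplus G$ with $C'\cap Q'\ne\emptyset$, an $\eta$-Lipschitz mapping $\chi:K\to G$, and integers $0=n_0<n_1<\cdots$ such that*
$$\Phi_kx=P_H(P_{C'}P_{Q'})^{n_k}(x,\chi(x)),\qquad\forall x\in K,\ k\ge0. \tag{3.12}$$
*If $H$ is separable, so is $G$.*

*Proof* By (C1) and pointwise convergence, the mappings $\Phi_k$ are nonexpansive and uniformly bounded. Fix $\epsilon\in(0,1)$.

Divide the positive integers into consecutive stages. Stage $k\ge1$ consists of $4^k$ blocks, each with $N_k$ active indices followed by $N_k$ idle ones. Choose $N_k\ge8^k$ so large that Lemma 3.9 applies with $\nu_k=4^kN_k$ and with $\epsilon2^{-k}$ in place of $\epsilon$. Denote the resulting numbers by $\omega_s^k,w_s^k,\beta_s^k$. The blocks satisfy the summability assumption of Lemma 3.8.

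For an index $j$ in stage $k$, let $s=s(j)$ be the number of active indices of that stage not exceeding $j$. Below, $c$ denotes constants that may depend on the data and on $\epsilon$, but not on indices or points.

Step 1. We join $\Phi_{k-1}x$ to $\Phi_kx$ by a half turn.

This is a discrete version of Alexander's motion [23]. Put
$$p_k=\tfrac12(\Phi_{k-1}+\Phi_k),\qquad m_k=\tfrac12(\Phi_{k-1}-\Phi_k).$$
Define $X_j(x)$ in the Hilbert sum of copies of $H$ numbered $0,1,2,\dots$. For $j$ in stage $k$, identify the pair of copies $0$ and $k$ with $H\oplus\mathrm iH$, and give this pair of coordinates the value
$$p_k(x)+\omega_s^k\,m_k(x).$$
Coordinates $1,\dots,k-1$ are zero, and each coordinate $i>k$ equals $(\operatorname{Im}\omega_0^i)m_i(x)$. Define $X_0$ by the same rule with $k=1$ and $s=0$. Thus coordinate $0$ starts at $x$ and equals $\Phi_kx$ at the end of stage $k$.

At idle indices, $\Delta X_j=0$. At an active index of stage $k$, only coordinates $0$ and $k$ change, and
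$$\Delta X_j(x)=\Delta\omega_s^k\,m_k(x),\qquad\|\Delta X_j(x)\|\le2d_k/\nu_k. \tag{3.13}$$
So $X$ is a chain. For such an index, Lemma 3.9(ii) gives
$$[X]_{jj}(x,y)=-2\beta_s^k\langle m_k(x),p_k(y)-p_k(x)\rangle. \tag{3.14}$$
If $\hat u$ is any vector whose coordinates $0$ and $k$ are $u$ and $0$, it also gives
$$\begin{aligned}\langle\Delta X_j(x),\hat u-X_j(x)\rangle&=2\beta_s^k\langle m_k(x),p_k(x)-u\rangle\\&=\tfrac12\beta_s^k\big(\|\Phi_{k-1}x-u\|^2-\|\Phi_kx-u\|^2\big).\end{aligned} \tag{3.15}$$

Step 2. We correct the sign in (3.14) by a rapid rotation of small amplitude.

In the complexification of $H\oplus\mathbb R$, put
$$\zeta_k(x)=\big(m_k(x),1\big)+\mathrm i\,\big(p_k(x),\langle m_k(x),p_k(x)\rangle\big).$$
These mappings are uniformly bounded and uniformly Lipschitz, with bounds independent of $\epsilon$. Direct expansion gives
$$\langle\mathrm i\zeta_k(x),\zeta_k(y)\rangle=\langle m_k(x)+m_k(y),p_k(y)-p_k(x)\rangle. \tag{3.16}$$
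Let $W_j^k$ equal $w_0^k\zeta_k$ before stage $k$, equal $w_s^k\zeta_k$ during stage $k$, and equal zero afterwards. Let $W$ be the orthogonal sum of all $W^k$. By Lemma 3.9(iii), for $j$ in stage $k$,
$$\|W_j^k(x)\|\le c2^{-k},\qquad\|\Delta W_j^k(x)\|\le c2^k/\nu_k. \tag{3.17}$$
The squared step bounds of $W^k$, including its final step to zero, have sum at most $c/N_k+c4^{-k}$. Hence $W$ is a chain.

We have $[W^k]_{jl}=0$ unless $j$ is active in stage $k$. This includes the step to zero, since $W^k_l=W^k_j=0$ there. If $j$ is active in stage $k$, Lemma 3.9(iii) gives $[W]_{jj}(x,y)=\beta_s^k\langle\mathrm i\zeta_k(x),\zeta_k(y)\rangle$. By (3.14), (3.16) and (C1),
$$\begin{aligned}([X]_{jj}+[W]_{jj})(x,y)&=\beta_s^k\langle m_k(y)-m_k(x),p_k(y)-p_k(x)\rangle\\&=\tfrac14\beta_s^k\big(\|\Phi_{k-1}x-\Phi_{k-1}y\|^2-\|\Phi_kx-\Phi_ky\|^2\big)\ge0.\end{aligned} \tag{3.18}$$

Step 3. We estimate the remaining negative terms.

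For a block $b$ in stage $k$, put
$$\Lambda_b^{(1)}=4^{-k}d_k,\qquad\Lambda_b^{(2)}=2^{-k},\qquad\Lambda_b^{(3)}=4^{-k}\delta_k.$$
The corresponding quantities in Lemma 3.8 satisfy
$$\lambda_b^{(1)}=d_k/\nu_k,\qquad\lambda_b^{(2)}=2^k/\nu_k,\qquad\lambda_b^{(3)}=\delta_k/\nu_k,$$
$$\ell_b^{(1)}\le1+d_1+\cdots+d_k,\qquad\ell_b^{(2)}\le2^{k+1},\qquad\ell_b^{(3)}\le c.$$
In each case $\Lambda_b^{(i)}\ell_b^{(i)}$ is bounded.

If $j$ is idle, then $[X]_{jl}=[W]_{jl}=0$. Let $j$ be active in block $b$ of stage $k$. If $l\ge j$ lies in the same block, then (3.13), (3.17) and (3.18) give
$$[X]_{jl}+[W]_{jl}\ge-c(l-j)\big((\lambda_b^{(1)})^2+(\lambda_b^{(2)})^2\big). \tag{3.19}$$

Now let $l$ lie in a block $b'>b$ of stage $k'\ge k$. Take $u=\Phi y$ in (3.15). Coordinates $0$ and $k$ of $X_l(y)-\hat u$ together have norm at most
$$\|p_{k'}(y)-\Phi y\|+2\|m_{k'}(y)\|\le3r_{k'-1}.$$
Consequently, by (C2),
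$$[X]_{jl}(x,y)\ge-\lambda_b^{(3)}-6\lambda_b^{(1)}r_{k'-1}.$$
Condition (C3) and the boundedness of $d_k$ and $r_k$ show that $r_{k'-1}\le c/\ell_{b'}^{(1)}$.

Since $\Delta W_j^k(x)$ is orthogonal to $W_j^k(x)$, we also have $[W]_{jl}(x,y)=\langle\Delta W_j^k(x),W_l^k(y)\rangle$. This is zero if $k'>k$, and it is at least $-c\lambda_b^{(2)}2^{-k}$ if $k'=k$. Altogether,
$$[X]_{jl}+[W]_{jl}\ge-c\sum_{i=1}^3\lambda_b^{(i)}/\ell_{b'}^{(i)}. \tag{3.20}$$

Step 4. We construct the sets.

Let $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ be the chains given by Lemma 3.8. By (3.11), (3.19) and (3.20), the chain
$$Z=X\oplus W\oplus a\xi^{(1)}\oplus a\xi^{(2)}\oplus a\xi^{(3)}$$
is nested for a sufficiently large constant $a$.

Write $Z_0(x)=(x,\chi_0(x))$. The only coordinates of $\chi_0$ that depend on $x$ are $(\operatorname{Im}\omega_0^k)m_k$ and $w_0^k\zeta_k$. Hence $\chi_0$ is $c_0\epsilon$-Lipschitz, with $c_0$ independent of $\epsilon$.

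Apply Lemma 3.7 with $\epsilon$ in place of $\eta$, and retain time zero and the times corresponding to the ends of the stages. Let $G$ consist of all coordinates other than copy $0$ of $H$. This gives (3.12), and $\chi$ is $\eta$-Lipschitz if $\epsilon$ was chosen small enough. The space $G$ is a countable sum of copies of $H$ and $\mathbb R$. $\square$

For a single sequence there is an exact characterization.

**Theorem 3.11** *For a sequence $\{y_k\}$ in $H$, the following are equivalent.*

(a) *It is reproduced by Algorithm 3.1 for some consistent SFP.*

(b) *It is reproduced by alternating projections between a closed hyperplane and a bounded closed convex set that meets it.*

(c) *It is the image of a bounded self-contracted sequence in some Hilbert space under a bounded linear operator.*

*These conditions hold if $\|y_k-y\|=O(k^{-1/2})$ for some $y$, and also if $\{y_k\}$ has finite $p$-variation for some $p<2$.*

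*Proof* Clearly (b) implies (a), and Theorem 3.5(i) shows that (a) implies (c).

For (c)$\Rightarrow$(b), it suffices to reproduce a bounded self-contracted sequence $\{u_k\}$. Step 1 of the preceding proof uses only boundedness, so we apply it with $K=\{u_0\}$ and $\Phi_ku_0=u_k$. Let $j$ be active in stage $k$. If $l\ge j$ lies in the same stage, then $[X]_{jl}\ge0$ by Lemma 3.9(ii). If $l$ lies in a later stage, coordinate $k$ of $X_l$ is zero, and coordinate $0$ is a convex combination of points $u_i$ with $i\ge k$. The expression (3.15) is affine in $u$ and is nonnegative at each such $u_i$, by self-contractedness. So $X$ is nested, and Lemma 3.7 gives (b).

Suppose next that $\|y_k-y\|\le M(k+1)^{-1/2}$. The points
$$\Big(y_k,\sqrt{M^2/(k+1)-\|y_k-y\|^2}\Big)\in H\oplus\mathbb R$$
have distance exactly $M(k+1)^{-1/2}$ from $(y,0)$. Theorem 3.10 applies to them with $K$ a singleton, $\delta_k=0$ and $d_k\le2r_{k-1}$. This gives (b).

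Finally, suppose that $\{y_k\}$ has finite $p$-variation with $p<2$. Let $\tau_k$ be the supremum of the sums in Definition 2.4(ii) over indices at most $k$. After scaling, $0\le\tau_k<1$, and $\|y_l-y_k\|^p\le\tau_l-\tau_k$ for $k\le l$.

For $n\ge0$, group the indices $k$ according to the value of $\lfloor2^n\tau_k\rfloor$. This gives successively finer partitions into at most $2^n$ intervals. Let $I_n(k)$ be the interval containing $k$, and put $y_I=y_{\min I}$. Then $\|y_k-y_{I_n(k)}\|\le2^{-n/p}$. With orthonormal vectors $e_{n,I}$, define
$$u_k=\sum_{n\ge0}(n+1)^{-1}e_{n,I_n(k)}.$$
This sequence is bounded. It is self-contracted, because $i\le j\le l$ and $I_n(i)=I_n(l)$ imply $I_n(j)=I_n(l)$.

Put $Le_{0,I}=y_0$ and, for $n\ge1$, $Le_{n,I}=(n+1)(y_I-y_{I'})$, where $I'\supset I$ is the interval of level $n-1$. Since
$$\sum_{n\ge1}\sum_I\|Le_{n,I}\|^2\le\sum_{n\ge1}(n+1)^2\,2^n\,2^{-2(n-1)/p}<\infty,$$
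the operator $L$ is bounded. Telescoping gives $Lu_k=y_k$, which is (c). $\square$

**Remark 3.12** Theorem 3.5 is sharp in the following respects.

(i) By Theorem 3.11, alternating projections reproduce $y_k=(-1)^k(k+1)^{-1/2}$. So one coordinate of one CQ orbit can have $J_\varepsilon\ge c\varepsilon^{-2}$ for all small $\varepsilon$, with $c>0$, and can have infinite $2$-variation.

(ii) For Algorithm 3.1, the factor $2m-1$ in (3.1) is optimal. Use the formula in the proof of Lemma 3.8 for $m$ blocks with $\vartheta_b=\pi/2$, start at $te_0$, and keep the chain constant afterwards. It is nested, and with enough steps its squared step lengths have sum at most $1$.

In Lemma 3.7 take $\eta=1$ and $\sum b_j^2\le3$, so that the added coordinates have norm at most $2$. The resulting orbit passes within a bounded distance of $te_0,\dots,te_m$, and $\sqrt V\le\sqrt2\,t+4$. Take $e$ in the direction of $\sum_{j=1}^m(-1)^j(e_j-e_{j-1})$, a vector of norm $\sqrt{4m-2}$. The ratio of the two sides of (3.1) then tends to $1$ as $t\to\infty$.

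We do not claim that the dependence on $N$ in Theorem 3.5(ii) is optimal.

## 4 Application in the mixed equilibrium problem

Let $F_1,F_2$ satisfy the assumptions of Lemma 2.3, and let $0<\lambda<2/\|A\|^2$. Without their viscosity and regularization terms, the schemes of [6] are built on the operator
$$T=T_rP_C(I-\lambda\nabla f), \tag{4.1}$$
which is averaged by Proposition 2.1. We determine the rate of convergence that guarantees that its iterates are contained in those of a plain CQ algorithm.

**Theorem 4.1** *Let $K\subset H$ be nonempty, closed and bounded. The conclusion of Theorem 3.10 holds in each of the following cases.*

(i) *$\Phi_k=T^k$, where $T:K\to K$ is nonexpansive and $T^k$ converges uniformly on $K$ at the rate $O(k^{-1/2})$.*

(ii) *$\Phi_k=T^k$, where $T$ is averaged, $T(K)\subset K$, and $T^k$ converges uniformly on $K$ at the rate $O(k^{-1/4})$. Here $T$ may be $T_r$ or the operator (4.1).*

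(iii) *$\Phi_k=S_k\cdots S_1$, where each $S_k:H\to H$ is nonexpansive and $\Phi_k$ converges uniformly on $K$ to a single point at the rate $O(k^{-a})$ for some $a>1/2$.*

*Proof* Condition (C1) holds in all three cases. In (i) and (ii) every limit is a fixed point of $T$, so (C2) holds with $\delta_k=0$. In (iii) it holds with $\delta_k=r_k^2$.

In (i) and (iii), $d_k\le2r_{k-1}$ gives $d_1+\cdots+d_k=O(k^{1/2})$, and (C3) follows.

In (ii), the step lengths along each orbit are nonincreasing. Proposition 2.1(iv) with $z=\Phi x$ therefore gives
$$\nu k\|T^{2k}x-T^{2k-1}x\|^2\le\nu\sum_{i=k+1}^{2k}\|T^ix-T^{i-1}x\|^2\le r_k^2.$$
Hence $d_k=O(k^{-3/4})$ and $d_1+\cdots+d_k=O(k^{1/4})$, which again gives (C3). $\square$

Case (i) includes every contraction of $K$ into itself. Case (iii) covers explicit viscosity schemes such as [6, (3.16)], provided that their steps are nonexpansive and they have the stated rate.

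The next theorem shows that the rates in (i) and (ii) cannot be relaxed. This remains so for a single orbit, with any finite number of sets and any bounded linear observation.

**Theorem 4.2** *Let $g_k>0$ and $g_k\to\infty$, and let $H=\ell^2$.*

(i) *There are a linear nonexpansive mapping $T$ and a point $x$ such that $\|T^kx\|\le g_kk^{-1/2}$ for all $k\ge1$, and $\{T^kx\}$ is not reproduced by any instance of Algorithm 3.1 or 3.2 in any Hilbert space.*

(ii) *The same holds with the bound $g_kk^{-1/4}$ and with $T$ the resolvent $T_1$ of a problem (1.3) satisfying the assumptions of Lemma 2.3.*

*Proof* Regard $H$ as the space of complex square summable sequences with its real inner product. Put $a=1/2$ in (i) and $a=1/4$ in (ii). Since $g_k\to\infty$, for each $j\ge1$ there is an integer $k_j\ge16$ such that
$$j^2\min\{1,(k/k_j)^{2a}\}\le2^{-j}g_k^2,\qquad\forall k\ge1. \tag{4.2}$$
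Let $x_j=jk_j^{-a}$. Taking $k=1$ in (4.2) shows that $x\in H$. Let $T$ multiply the $j$th coordinate by
$$\mu_j=-(1+1/k_j)^{-1/2}\ \text{ in (i)},\qquad\mu_j=(1-\mathrm ik_j^{-1/2})^{-1}\ \text{ in (ii)}.$$
In (ii), $T=(I+S)^{-1}$, where $S=\operatorname{diag}(-\mathrm ik_j^{-1/2})$ is bounded and skew-adjoint. This is the resolvent for $C=H$, $F_1(z,y)=\langle Sz,y-z\rangle$, $F_2=0$ and $r=1$. With $Q=H_2$ it is also of the form (4.1).

In both cases $|\mu_j|^{2k}=(1+1/k_j)^{-k}\le2^{-k/k_j}$. Since $u^{2a}2^{-u}\le\min\{1,u^{2a}\}$ for $u\ge0$, inequality (4.2) gives $k^{2a}\|T^kx\|^2\le g_k^2$.

For $k\le k_j$ we have $|\mu_j|^k\ge\exp(-1/2)$. In (i), the real part of the $j$th coordinate of $T^kx$ therefore makes at least $k_j$ jumps of size $x_j$.

In (ii), the argument $\phi_j$ of $\mu_j$ satisfies $\frac\pi4k_j^{-1/2}\le\phi_j\le\frac\pi4$. For each integer $q$ with $0\le q\le k_j\phi_j/\pi$, let $k$ be an integer nearest to $q\pi/\phi_j$. Then $k\le k_j$, and
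$$(-1)^q\operatorname{Re}\mu_j^k\ge\exp(-1/2)\cos(\pi/8)>1/2.$$
So there are at least $\lfloor\sqrt{k_j}/4\rfloor\ge\sqrt{k_j}/8$ jumps of size $x_j$.

In both cases, with $e_j$ the $j$th coordinate vector,
$$x_j^2\,J_{x_j}\{\langle e_j,T^kx\rangle\}\ge j^2/8.$$
If $T^kx=Lz_{n_k}$ for an orbit of Algorithm 3.1 or 3.2, then (3.7) would bound the left side by $2V\|L\|^2$ for all $j$. This is impossible. $\square$

**Remark 4.3** Theorem 4.2(ii) shows that the jump inequality fails for general monotone equilibrium resolvents. They can therefore produce behavior that no instance of Algorithm 3.1 or 3.2 reproduces. By Theorem 4.1(ii), applied to the closure of a single orbit, this cannot happen for an orbit that converges at the rate $O(k^{-1/4})$.

The rates in Theorem 4.1(i) and (ii) are optimal as general guarantees, but they are not necessary for an individual iteration. For example, every sequence of finite length is reproduced, however slowly it converges. The sets $C'$ and $Q'$ are built from the given iteration and the times $n_k$ grow rapidly, so the dilation does not give a faster numerical method.
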